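\documentclass[10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage[colorlinks,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Px}{\mathbb{P}}
\newcommand{\Qx}{\mathbb{Q}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\EQ}{\mathbb{E}^{\mathbb{Q}}}
\newcommand{\WQ}{W^{\mathbb{Q}}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\AZ}{{\bf(A$_{Z}$)}}
\newcommand{\Af}{{\bf(A$_{f}$)}}
\newcommand{\Ar}{{\bf(A$_{\rho}$)}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\allowdisplaybreaks

\title{Optimal Tracking Portfolio with a Non-Monotone Benchmark:\\ Verification without Smoothness}
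\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper considers benchmark tracking with capital injection over a finite horizon in a complete factor market. The risk-adjusted growth rate of the benchmark may change sign, the factor may be multidimensional and degenerate, and the market price of risk may be random. We assume Lipschitz data, and either a positive discount rate or a market price of risk bounded away from zero. The value function can then have kinks and can violate the Neumann boundary condition. We prove that there is nevertheless a continuous optimal feedback portfolio, that its reflected state equation has a pathwise unique strong solution, and that the optimal injection is unique. Below the superhedging threshold, the HJB equation holds classically for smooth, strictly ratcheting benchmarks with a constant nonzero market price of risk, and also for H\"older growth rates of either sign under ellipticity. When the market price of risk is bounded and not identically zero, the marginal value is never H\"older continuous at a positive threshold before maturity. These results extend the verification theorem of Bo, Liao and Yu (2021) and correct its assertion of global $C^2$ regularity.
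\end{abstract}

\section{Introduction}

Fund performance is commonly judged against a benchmark, and several criteria for tracking one have been studied, see \cite{Browne00} and \cite{YZZ06}. In the formulation of \cite{BLY21}, the manager may add outside capital, the fund must stay above the benchmark at all times, and the expected discounted injection is minimized. Their main result, Theorem 5.1, gives the value function and an optimal feedback portfolio, whose state equation is solved in the weak sense. It assumes constant market coefficients, a scalar factor with $C^2$ coefficients, and a benchmark with a strictly positive $C^2$ growth rate $f$. Positivity makes their dual function strictly convex, so that it can be inverted. More general benchmarks are left there as a problem for future work.

Later studies have enriched the model while keeping special benchmark dynamics. \cite{BHY23a,BHY23b} add consumption, for benchmarks built from geometric Brownian motions and running maxima. \cite{BHY23c} solve an infinite horizon model with unhedgeable risk explicitly. The closest finite horizon result that we know is Theorem 3.3 of \cite{BHY25}, where the benchmark combines an increasing function of time with a geometric Brownian motion. Its risk-adjusted growth rate is again required to be positive. In all these papers, optimality is verified with a classical solution of the Hamilton-Jacobi-Bellman (HJB) equation under a Neumann boundary condition.

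Such a solution need not exist once positivity is dropped. Section~\ref{sec:exam} gives an example with $C^\infty$ data in which the value function has a kink in wealth, and another in which the Neumann condition fails. Our main result, Theorem~\ref{thm:main}, is a verification theorem that does not need a differentiable value function. It holds in complete markets with Lipschitz data, provided that the discount rate is positive or the market price of risk is bounded away from zero. It compares with the earlier theorem as follows.
\begin{center}
\begin{tabular}{lll}
\hline
 & \cite{BLY21} & Theorem~\ref{thm:main}\\
\hline
growth rate $f$ & positive, $C^2$ & either sign, Lipschitz\\
factor & scalar, $C^2$ coefficients & any dimension, Lipschitz coefficients\\
market price of risk & constant, nonzero & random, possibly unbounded\\
optimal state equation & a weak solution exists & pathwise unique strong solution\\
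optimal strategies & one is exhibited & unique until superhedging is possible\\
\hline
\end{tabular}
\end{center}
No ellipticity is assumed, and the optimal feedback is continuous on the whole state space, including at the kinks. We do not treat consumption or incomplete markets.

Our second result, Theorem~\ref{thm:reg}, concerns the regularity of the value function. Below the superhedging threshold, it is a classical solution under the hypotheses of \cite{BLY21} in any dimension. The same is true for H\"older $f$ of either sign under an ellipticity condition. At a positive threshold, however, the marginal value is not H\"older continuous when the market price of risk is bounded and not identically zero. The global $C^2$ regularity stated in \cite{BLY21} therefore does not hold. We find the exact logarithmic rate of the singularity when the market price of risk is a nonzero constant and $f$ is, for example, bounded below by a positive constant.

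The proofs use a family of American knock-out annuities. The passage from a reflected follower problem to optimal stopping with absorption is due to \cite{KS85}. American options were used to handle wealth constraints by \cite{EJ98}, and running supremum formulas like ours appear in \cite{BE04}. Two further steps produce a feedback control. First, we show that the hedge of the annuity is continuous up to the knock-out barrier, and that away from the barrier it satisfies the modulus condition of \cite{YW71} as a function of the annuity's price. For related results in degenerate settings, see \cite{Zhang05} on backward equations and \cite{FFR25} on the differentiability of semiconvex supersolutions along the noise. Second, we compare the controlled surplus with all the annuities at once, using the local time method of \cite{LeGall83}. This comparison replaces It\^o's formula for the value function.

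Section~\ref{sec:model} sets up the model, and Section~\ref{sec:aux} reduces it to a control problem for the surplus. Section~\ref{sec:dual} introduces the annuities and their hedges. Section~\ref{sec:verify} states the two theorems and proves the verification theorem. Examples are in Section~\ref{sec:exam}, the remaining proofs are in Section~\ref{sec:proofs}, and Section~\ref{sec:conc} concludes.

\section{Market Model and Problem Formulation}\label{sec:model}

Fix $T\in(0,\infty)$ and a filtered probability space $(\Omega,\mathbb F,\Px)$ satisfying the usual conditions and carrying a $d$-dimensional $\mathbb F$-Brownian motion $W$. The riskless asset is the num\'eraire. An $\R^n$-valued factor $Z$ and the prices $S$ of $d$ risky assets follow
\begin{align*}
dZ_t=\mu_Z(Z_t)dt+\sigma_Z(Z_t)dW_t,\qquad dS_t=\mathrm{diag}(S_t)\big(\mu(Z_t)dt+\sigma(Z_t)dW_t\big).
\end{align*}
The functions $\mu$ and $\sigma$ are continuous, and $\sigma(z)$ is invertible. The benchmark satisfies
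\begin{align*}
dA_t=\mu_A(t,Z_t)dt+\sigma_A(t,Z_t)^\top dW_t,\qquad A_0=a,
\end{align*}
with continuous coefficients. The market price of risk and the risk-adjusted growth rate of the benchmark are
\begin{align*}
\lambda(z):=\sigma(z)^{-1}\mu(z),\qquad f(t,z):=\mu_A(t,z)-\sigma_A(t,z)^\top\lambda(z).
\end{align*}
Let $\rho\ge0$ be the discount rate. The following assumptions are in force throughout.
\begin{itemize}
\item[\AZ] The functions $\mu_Z$, $\sigma_Z$, $\lambda$ and $\sigma_Z\lambda$ are Lipschitz on $\R^n$.
\item[\Af] The function $f:[0,T]\times\R^n\to\R$ is continuous, and Lipschitz in $z$ uniformly in $t$.
\item[\Ar] $\kappa:=\rho+\frac12\inf_z|\lambda(z)|^2>0$.
\end{itemize}

A portfolio $\theta$ lists the amounts held in the risky assets. It is progressively measurable with $\int_0^T|\theta_t|^2dt<\infty$ a.s., and its wealth is $V^\theta_t=\mathrm v+\int_0^t\theta_s^\top(\mu(Z_s)ds+\sigma(Z_s)dW_s)$. An injection $C$ is adapted, right-continuous and non-decreasing, with $C_{0-}=0$. For $Z_0=z$, the tracking problem is
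\begin{align}\label{eq:problem}
\mathcal J(a,\mathrm v,z):=\inf_{\theta,C}\Ex\left[\int_{[0,T]}e^{-\rho t}dC_t\right]\quad\text{subject to}\quad V^\theta_t+C_t\ge A_t,\quad t\in[0,T].
\end{align}

\begin{remark}
The model of \cite{BLY21} is the case where $n=1$, $\sigma_A=0$, the coefficients $\mu\ne0$ and $\sigma$ are constant, $f>0$, and $\mu_Z$, $\sigma_Z$, $f(t,\cdot)$ are $C^2$ with bounded derivatives. It satisfies all three assumptions. Their factor is driven by a linear combination of the traded Brownian motions, so that market is also complete.
\end{remark}

Below, $c$ is a positive constant and $N(z)$ is a function of the form $c(1+|z|)^m$. Both may change from line to line. Unless stated otherwise, they depend only on the data of the model.

\section{Surplus Control Problem and HJB Equation}\label{sec:aux}

Put $X:=V^\theta+C-A$ and $\pi:=\sigma^\top\theta-\sigma_A$. Started from $(t,z,x)\in\mathcal D_T:=[0,T]\times\R^n\times[0,\infty)$, with $Z_t=z$ and $C_{t-}=0$, the surplus is
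\begin{align}\label{eq:X}
X_s=x+\int_t^s\pi_r^\top\big(dW_r+\lambda(Z_r)dr\big)-\int_t^sf(r,Z_r)dr+C_s,\qquad s\in[t,T].
\end{align}
We call $(\pi,C)$ admissible if $X\ge0$. No feedback structure or moment condition is imposed. Define
\begin{align*}
v(t,z,x):=-\inf_{(\pi,C)\text{ admissible}}\Ex\left[\int_{[t,T]}e^{-\rho(s-t)}dC_s\right].
\end{align*}
An initial deficit must be covered at once, so $\mathcal J(a,\mathrm v,z)=(a-\mathrm v)^+-v(0,z,(\mathrm v-a)^+)$. The HJB equation formally associated with $v$ is
\begin{align}\label{eq:HJB}
v_t+\sup_{\pi\in\R^d}\left[\pi^\top(\lambda v_x+\sigma_Z^\top v_{xz})+\tfrac12|\pi|^2v_{xx}\right]-fv_x+\mu_Z^\top v_z+\tfrac12\mathrm{tr}(\sigma_Z\sigma_Z^\top v_{zz})=\rho v.
\end{align}
In \cite{BLY21} it is coupled with the Neumann condition $v_x(t,z,0)=1$. We return to \eqref{eq:HJB} only after the control problem has been solved.

Let $H$ be the stochastic exponential of $-\int_t^\cdot\lambda(Z_r)^\top dW_r$. Set $\WQ_s:=W_s-W_t+\int_t^s\lambda(Z_r)dr$ and
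\begin{align*}
B_s:=\ln\frac{e^{-\rho(s-t)}}{H_s}=\int_t^s\lambda(Z_r)^\top d\WQ_r-\int_t^s\Big(\rho+\tfrac12|\lambda(Z_r)|^2\Big)dr,\qquad \underline B_s:=\min_{r\in[t,s]}B_r.
\end{align*}
The next lemma, and all results of Section~\ref{sec:dual}, are proved in Section~\ref{sec:proofs}.

\begin{lemma}\label{lem:Q}
The measure $d\Qx:=H_Td\Px$ is a probability under which $\WQ$ is a Brownian motion. For every injection $C$,
\begin{align}\label{eq:costQ}
\Ex\left[\int_{[t,T]}e^{-\rho(s-t)}dC_s\right]=\EQ\left[\int_{[t,T]}e^{B_s}dC_s\right].
\end{align}
\end{lemma}

Under $\Qx$, the pair $(Z,u+B)$ is a possibly degenerate diffusion with generator
\begin{align*}
\mathcal Lg=(\mu_Z-\sigma_Z\lambda)^\top g_z+\tfrac12\mathrm{tr}(\sigma_Z\sigma_Z^\top g_{zz})+(\sigma_Z\lambda)^\top g_{zu}+\tfrac12|\lambda|^2g_{uu}-\big(\rho+\tfrac12|\lambda|^2\big)g_u.
\end{align*}

\section{Dual Stopping Problems and Probabilistic Representation}\label{sec:dual}

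For $u\in(-\infty,\infty]$, let $\tau_u:=\inf\{s\ge t:u+B_s\le0\}\wedge T$, and define
\begin{align}\label{eq:G}
G(t,z,u):=\sup_{\eta}\EQ\left[\int_t^{\eta\wedge\tau_u}f(s,Z_s)ds\right],\qquad \xi(t,z):=G(t,z,\infty),
\end{align}
where $\eta$ runs over the stopping times with values in $[t,T]$. Thus $G$ is the price of an annuity that pays at rate $f$, may be cancelled by its holder, and is knocked out at $\tau_u$. It vanishes for $u\le0$. We extend $G$ by zero to $t>T$.

\begin{lemma}\label{lem:Lip}
The function $G$ is non-decreasing in $u$ and continuous on $[0,T]\times\R^n\times[0,\infty]$. For $t,t'\in[0,T]$ and $u,u'\in\R$,
\begin{gather}
0\le G(t,z,u)\le c(1+|z|)\min\{u^+,1\},\label{eq:Gbound}\\
|G(t,z,u)-G(t',z',u')|\le\big(N(z)+N(z')\big)\big(|t-t'|^{1/2}+|z-z'|+|u-u'|\big).\label{eq:GLip}
\end{gather}
\end{lemma}

Write $G^u_s:=G(s,Z_s,u+B_s)$ and $\eta_u:=\inf\{s\ge t:G^u_s=0\}$. Then $\eta_u\le\tau_u$, and $\eta_u$ is non-decreasing in $u$.

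\begin{lemma}\label{lem:Snell}
There are a $\Qx$-square integrable process $p^u$ and a process $k^u$ such that, on $[t,\tau_u]$,
\begin{align}\label{eq:Snell}
dG^u_s=(p^u_s)^\top d\WQ_s-\big(f(s,Z_s)+k^u_s\big)ds,\qquad 0\le k^u_s\le f(s,Z_s)^-\one_{\{G^u_s=0\}}.
\end{align}
In particular, $G(t,z,u)=\EQ[\int_t^{\eta_u}f(s,Z_s)ds]$.
\end{lemma}

The function $G$ need not be differentiable. The next result is the main estimate of the paper, and shows that the hedge $p^u$ is nevertheless a continuous function of the state. Let $w$ be a standard $d$-dimensional Brownian motion, and put
\begin{align*}
\omega(\delta):=\sqrt{\delta\ln(e+1/\delta)},\qquad\omega(0):=0.
\end{align*}
The function $\omega$ is increasing, and $\int_0^1\omega(\delta)^{-2}d\delta=\infty$.

\begin{proposition}\label{prop:hedge}
For $u\in(0,\infty]$, the limit
\begin{align}\label{eq:Theta}
\Theta(t,z,u):=\lim_{h\downarrow0}\frac1h\Ex\Big[G\big(t+h,z+\sigma_Z(z)w_h,u+\lambda(z)^\top w_h\big)\,w_h\Big]
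\end{align}
exists, locally uniformly, and has the following properties.
\begin{itemize}
\item[{\bf(i)}] $\Theta$ extends continuously to $[0,T]\times\R^n\times[0,\infty]$, and $|\Theta(t,z,u)|\le N(z)$.
\item[{\bf(ii)}] In \eqref{eq:Snell} one may take $p^u_s=\Theta(s,Z_s,u+B_s)$.
\item[{\bf(iii)}] For each $\varepsilon>0$ there is $c_\varepsilon$ such that, for $t\in[0,T]$, $|z|\le1/\varepsilon$ and $\varepsilon\le u\le u'\le\infty$,
\begin{align}\label{eq:modulus}
|\Theta(t,z,u')-\Theta(t,z,u)|\le c_\varepsilon\,\omega\big(G(t,z,u')-G(t,z,u)\big),\qquad|\Theta(t,z,u)|\le c_\varepsilon\,\omega\big(G(t,z,u)\big).
\end{align}
\end{itemize}
\end{proposition}

\begin{remark}\label{rem:restart}
By the Markov property, \eqref{eq:Snell} and part (ii) also hold from any fixed time $r\in[t,T]$ until the first time after $r$ at which $u+B\le0$. Taking $r$ rational, they hold on every interval on which $u+B>0$.
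\end{remark}

\section{Optimal Portfolio and Verification Theorem}\label{sec:verify}

For $(t,z,x)\in\mathcal D_T$, introduce the $[0,\infty]$-valued quantities
\begin{gather*}
b(t,z):=\sup\{u\ge0:G(t,z,u)=0\},\qquad u_0:=\sup\{u\ge0:G(t,z,u)\le x\},\\
K_s:=u_0\vee\sup_{r\in[t,s]}\big(b(r,Z_r)-B_r\big)=u_0\vee\sup\{u\in\R:\eta_u\le s\}.
\end{gather*}
The two expressions for $K_s$ agree because $G^u_r=0$ exactly when $u+B_r\le b(r,Z_r)$. The process $K$ is adapted and non-decreasing, with $K_s\ge-\underline B_s$ and $K_T=\infty$. Let $\zeta:=\inf\{s\ge t:K_s=\infty\}$.

\begin{theorem}[Verification theorem]\label{thm:main}
Let {\AZ}, {\Af} and {\Ar} hold.
\begin{itemize}
\item[{\bf(i)}] The value function is
\begin{align}\label{eq:value}
v(t,z,x)=-\int_0^\infty\big(G(t,z,u)-x\big)^+e^{-u}du,\qquad(t,z,x)\in\mathcal D_T.
\end{align}
In particular, $v(t,z,x)=0$ if and only if $x\ge\xi(t,z)$.

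\item[{\bf(ii)}] The rule
\begin{align}\label{eq:feedback}
\pi^*(t,z,x):=\Theta(t,z,u)\quad\text{for any }u\in[0,\infty]\text{ with }G(t,z,u)=x\wedge\xi(t,z)
\end{align}
defines a continuous function on $\mathcal D_T$ with $|\pi^*|\le N(z)$. From every initial point, the reflected equation
\begin{align}\label{eq:closed}
dX_s=\pi^*(s,Z_s,X_s)^\top\big(dW_s+\lambda(Z_s)ds\big)-f(s,Z_s)ds+dC_s,\quad X\ge0,\quad\int_t^TX_sdC_s=0,
\end{align}
with $C$ continuous, non-decreasing and $C_t=0$, has a pathwise unique strong solution $(X^*,C^*)$. The strategy $(\pi^*(\cdot,Z,X^*),C^*)$ is optimal. The corresponding portfolio in \eqref{eq:problem} is $\theta^*=(\sigma^\top)^{-1}(\pi^*+\sigma_A)$.

\item[{\bf(iii)}] Every optimal strategy $(\pi,C)$, with surplus $X$, satisfies
\begin{align}\label{eq:explicit}
X_s\wedge\xi(s,Z_s)=G(s,Z_s,K_s+B_s)\quad\text{a.s., for each }s\in[t,T].
\end{align}
Moreover, $C=C^*$ on $[t,T]$, and $\pi=\pi^*(\cdot,Z,X^*)$ a.e.\ on $[t,\zeta)$. After $\zeta$ the surplus dominates $\xi$ and no capital is injected. If $f>0$ and $x<\xi(t,z)$, then $\zeta=T$ and the optimal strategy is unique.

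\item[{\bf(iv)}] For $t<T$ we have $v_x(t,z,0+)=e^{-b(t,z)}$, and at least one of the following holds:
\begin{align}\label{eq:alternative}
v_x(t,z,0+)=1,\qquad\text{or}\qquad\pi^*(t,z,0)=0\ \text{ and }\ f(t,z)\le0.
\end{align}
The measure $dC^*$ is carried by the times $s$ at which $b(s,Z_s)=0$ and $B_s=\underline B_s$.
\end{itemize}
\end{theorem}

An alternative of the form \eqref{eq:alternative} appears in \cite{HLXY26}, for an annuitization problem with constant coefficients.

The second theorem, proved in Section~\ref{sec:proofs}, describes $v$ in the region
\begin{align*}
\mathcal O_T:=\{(t,z,x)\in\mathcal D_T:t<T,\ 0<x<\xi(t,z)\}
\end{align*}
and at its upper boundary. It refers to two sets of additional conditions.
\begin{itemize}
\item[{\bf(M)}] $\lambda$ is a nonzero constant, $f>0$, and $\mu_Z$, $\sigma_Z$, $f(t,\cdot)$ are $C^2$ with first and second derivatives bounded uniformly in $(t,z)$.
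\item[{\bf(E)}] The $(n+1)\times d$ matrix obtained by appending the row $\lambda(z)^\top$ to $\sigma_Z(z)$ has rank $n+1$ for all $z$, and $f$ is locally H\"older continuous in $(t,z)$.
\end{itemize}

\begin{theorem}[Regularity]\label{thm:reg}
Let {\AZ}, {\Af} and {\Ar} hold.
\begin{itemize}
\item[{\bf(i)}] Under either {\bf(M)} or {\bf(E)}, the function $v$ belongs to $C^{1,2,2}(\mathcal O_T)$ and solves \eqref{eq:HJB} there, with $v_{xx}<0$ and $\pi^*=-(\lambda v_x+\sigma_Z^\top v_{xz})/v_{xx}$. Under {\bf(M)}, these statements extend to $x=0$, $t<T$, and $v_x(t,z,0)=1$.

\item[{\bf(ii)}] Suppose that $\Lambda:=\sup_z|\lambda(z)|\in(0,\infty)$, $t<T$ and $\xi:=\xi(t,z)>0$. Then
\begin{align}\label{eq:rate}
\limsup_{\delta\downarrow0}\frac{1}{\sqrt{\ln(1/\delta)}}\,\ln\frac{\delta}{|v(t,z,\xi-\delta)|}\le\Lambda\sqrt{2(T-t)}.
\end{align}
Consequently, $v(t,z,\cdot)$ is not of class $C^{1,\gamma}$ near $\xi$ for any $\gamma>0$.

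Suppose in addition that $\lambda$ is constant, and that $F:=\min_{s\in[t,T]}f(s,Z_s)$ is positive with $\EQ[F^{-m}]<\infty$ for all $m\geq1$. Then the limit in \eqref{eq:rate} exists and equals the right-hand side.
\end{itemize}
\end{theorem}

\begin{remark}\label{rem:correction}
Under {\bf(M)} with $n=1$, the two theorems recover Theorem 5.1 of \cite{BLY21}, with two corrections. We refer to the arXiv version.

First, the threshold is $\xi(t,z)=\EQ[\int_t^Tf(s,Z_s)ds]$. For $f\equiv1$ it equals $T-t$, while the formula in that theorem gives $\int_0^{T-t}e^{(|\lambda|^2-2\rho)s}ds$. The special case in \cite{BHY25} has the correct threshold.

Second, $v$ is not $C^2$ across $x=\xi(t,z)$, by Theorem~\ref{thm:reg}(ii), although $v_x$ is continuous in $x$ there. Their dual function is $\hat v(t,z,e^{-u})=-\int_u^\infty G(t,z,r)e^{-r}dr$, so that $\hat v_{yy}=e^uG_u$. Their proof uses that $\hat v_{yy}\to\infty$ as $u\to\infty$. This is impossible, because $\int_u^\infty G_u\,dr=\xi-G$ has Gaussian decay by \eqref{eq:gauss} below.
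\end{remark}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $(t,z,x)$, and write $I:=\int_0^\infty(G(t,z,u)-x)^+e^{-u}du$.

\medskip\noindent\emph{Step 1: every admissible strategy costs at least $I$.}
Let $(\pi,C)$ be admissible, let $M:=\int_t^\cdot\pi^\top d\WQ$, and let $u>0$. Suppose that $\EQ[C_{\tau_u}]<\infty$. By \eqref{eq:X}, on $[t,\tau_u]$ the local martingale $M$ is bounded below by the integrable variable $-x-\int_t^T|f|ds-C_{\tau_u}$. It is therefore a supermartingale there. Lemma~\ref{lem:Snell} gives
\begin{align}\label{eq:budget}
\EQ[C_{\tau_u}]\ge\EQ[C_{\eta_u}]=G(t,z,u)-x+\EQ[X_{\eta_u}]-\EQ[M_{\eta_u}]\ge G(t,z,u)-x.
\end{align}
Hence $\EQ[C_{\tau_u}]\ge(G(t,z,u)-x)^+$ in all cases. For $u>0$, the inequality $s\le\tau_u$ holds if $u>-\underline B_s$ and fails if $u<-\underline B_s$. By Fubini's theorem,
\begin{align}\label{eq:lower}
\EQ\int_{[t,T]}e^{B_s}dC_s\ge\EQ\int_{[t,T]}e^{\underline B_s}dC_s=\int_0^\infty\EQ[C_{\tau_u}]e^{-u}du\ge I.
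\end{align}
The left-hand side is the cost, by \eqref{eq:costQ}.

\medskip\noindent\emph{Step 2: the feedback function and weak existence.}
The map $G(t,z,\cdot)$ takes $[0,\infty]$ continuously onto $[0,\xi(t,z)]$. If it is constant on $[u,u']$, then $\Theta(t,z,\cdot)$ is constant on $(u,u']$ by \eqref{eq:modulus}, and on $[u,u']$ by continuity. So \eqref{eq:feedback} is unambiguous.

Let $(t_j,z_j,x_j)\to(t,z,x)$, and choose corresponding $u_j$ in \eqref{eq:feedback}. Every limit point $u$ of $(u_j)$ in the compact set $[0,\infty]$ satisfies $G(t,z,u)=x\wedge\xi(t,z)$. The continuity of $\Theta$ then gives that of $\pi^*$.

Weak existence for \eqref{eq:closed} follows by the usual compactness argument. Mollify $\pi^*$ in $x$, keeping the bound $N(z)$. The mollified equations have strong solutions. Their laws are tight, because $\sup_s|Z_s|$ has all moments and the Skorokhod reflection map is Lipschitz. Since the mollified functions converge locally uniformly, every limit point solves \eqref{eq:closed}.

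In Steps 3 and 4, $(X,C)$ is any weak solution, and $\pi_s:=\pi^*(s,Z_s,X_s)$.

\medskip\noindent\emph{Step 3: comparison with one annuity.}
Fix $u\in\R$, and put $U:=u+B$, $\Theta^u_s:=\Theta(s,Z_s,U_s)$ and $Y:=G^u-X$. We claim that, on every interval on which $U>0$,
\begin{align}\label{eq:compare}
dY_s^+=\one_{\{Y_s>0\}}(\Theta^u_s-\pi_s)^\top d\WQ_s-\one_{\{Y_s>0\}}dC_s,\qquad\one_{\{Y_s=0\}}dC_s=0.
\end{align}
It suffices to work from a fixed time until the first later time at which $U\le\varepsilon$ or $|Z|\ge1/\varepsilon$. On this interval, Remark~\ref{rem:restart} gives
\begin{align*}
dY_s=(\Theta^u_s-\pi_s)^\top d\WQ_s-k^u_sds-dC_s.
\end{align*}
When $Y_s<0$, the barrier in \eqref{eq:feedback} can be chosen to be at least $U_s$. Hence $|\Theta^u_s-\pi_s|\le c_\varepsilon\omega(-Y_s)$ by \eqref{eq:modulus}.

Let $L^a$ denote local time at level $a$, in the version that is right-continuous in $a$ \citep[Chapter VI]{RY99}. The occupation formula yields
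\begin{align*}
\int_0^1\frac{L^a(-Y)}{\omega(a)^2}\,da=\int\one_{\{0<-Y_s\le1\}}\frac{d\langle Y\rangle_s}{\omega(-Y_s)^2}\le c_\varepsilon^2T.
\end{align*}
As $\omega^{-2}$ is not integrable at zero, $L^0(-Y)=0$. Tanaka's formula gives $dY^-=-\one_{\{Y<0\}}dY$, and thus $dY^+=\one_{\{Y\ge0\}}dY$. We compare this with Tanaka's formula for $Y^+$. Since $\one_{\{Y=0\}}d\langle Y\rangle=0$, we obtain
\begin{align*}
\tfrac12dL^0_s(Y)=\one_{\{Y_s=0\}}dY_s=-\one_{\{Y_s=0\}}(k^u_sds+dC_s).
\end{align*}
The left side is non-negative and the right side is non-positive, so both vanish. Finally, $Y_s>0$ implies $G^u_s>0$, and hence $k^u_s=0$. This proves \eqref{eq:compare}.

If $X_s=0$ and $b(s,Z_s)>0$, some rational $u$ satisfies $0<u+B_s<b(s,Z_s)$. For this $u$ we have $U_s>0$ and $Y_s=0$. The second identity in \eqref{eq:compare} therefore shows that
\begin{align}\label{eq:support}
X_s=0\quad\text{and}\quad b(s,Z_s)=0\qquad\text{for $dC$-almost every }s.
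\end{align}

\medskip\noindent\emph{Step 4: every weak solution costs at most $I$.}
Write $D^u:=(G^u-X)^+$. Let $\chi$ be smooth and non-decreasing, equal to $0$ on $(-\infty,1]$ and to $1$ on $[2,\infty)$. Put $\chi_\varepsilon:=\chi(\cdot/\varepsilon)$.

We apply the product rule to $\chi_\varepsilon(U)D^u$. It is valid on the open set $\{U>0\}$ by \eqref{eq:compare}, and all its terms vanish on $\{U<\varepsilon\}$. It is therefore valid on $[t,T]$. The stochastic integrands are bounded by a polynomial in $|Z|$, and $D^u_T=0$. Hence
\begin{align}\label{eq:cutoff}
\EQ\int_t^T\chi_\varepsilon(U_s)\one_{\{D^u_s>0\}}dC_s=\chi_\varepsilon(u)\big(G(t,z,u)-x\big)^++\EQ\int_t^T(J_1+J_2+J_3)ds,
\end{align}
where, with $\lambda=\lambda(Z_s)$,
\begin{align*}
J_1&=-\big(\rho+\tfrac12|\lambda|^2\big)\chi_\varepsilon'(U_s)D^u_s,\qquad J_2=\tfrac12|\lambda|^2\chi_\varepsilon''(U_s)D^u_s,\\
J_3&=\chi_\varepsilon'(U_s)\one_{\{D^u_s>0\}}\lambda^\top(\Theta^u_s-\pi_s).
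\end{align*}
Multiply \eqref{eq:cutoff} by $\beta(u)$, where $0\le\beta\in C^1_c(\R)$, and integrate in $u$. We have $\int\chi_\varepsilon'(u+B_s)du=1$. By \eqref{eq:Gbound}, $G^u_s\le\ell_\varepsilon:=2c(1+|Z_s|)\varepsilon$ wherever $\chi_\varepsilon'(U_s)\ne0$.

The term $J_1$ is non-positive. For $J_2$, the map $u\mapsto D^u_s$ is Lipschitz and non-decreasing, so integration by parts gives
\begin{align*}
\int\beta\,\chi_\varepsilon''(U_s)D^u_s\,du=-\int\chi_\varepsilon'(U_s)\big(\beta'D^u_s+\beta\,\partial_uD^u_s\big)du\le\|\beta'\|_\infty\ell_\varepsilon.
\end{align*}
Where $J_3\ne0$, we have $0\le X_s<G^u_s\le\ell_\varepsilon$ and $\Theta^u_s=\pi^*(s,Z_s,G^u_s)$. Thus
\begin{align*}
\int\beta|J_3|\,du\le\|\beta\|_\infty|\lambda(Z_s)|\sup_{x',x''\in[0,\ell_\varepsilon]}|\pi^*(s,Z_s,x')-\pi^*(s,Z_s,x'')|.
\end{align*}
Both bounds are dominated by $N(Z_s)$, and both tend to zero with $\varepsilon$. For the second, this uses the continuity of $\pi^*$ at $x=0$. Fatou's lemma now gives
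\begin{align*}
\EQ\int_t^T\left(\int_\R\beta(u)\one_{\{D^u_s>0\}}du\right)dC_s\le\int_0^\infty\beta(u)\big(G(t,z,u)-x\big)^+du.
\end{align*}
By \eqref{eq:support}, for $dC$-almost every $s$ we have $D^u_s>0$ exactly when $u>-B_s$. Letting $\beta(u)\uparrow e^{-u}$ on $\R$, we obtain $\EQ\int_t^Te^{B_s}dC_s\le I$. By Step 1, every weak solution has cost exactly $I$.

\medskip\noindent\emph{Step 5: every admissible strategy of cost $I$ satisfies \eqref{eq:explicit}.}
For such a strategy, equality holds throughout \eqref{eq:lower}. So $dC$ is carried by $\{B=\underline B\}$, and $\EQ[C_{\tau_u}]=(G(t,z,u)-x)^+$ for almost every $u>0$. In view of \eqref{eq:budget}, there is a countable dense set $\mathcal S\subset\R$ whose positive elements have the following properties.
\begin{itemize}
\item[(a)] If $u\le u_0$, then $C_{\tau_u}=0$.
\item[(b)] If $u>u_0$, then $C_{\tau_u}=C_{\eta_u}$, $X_{\eta_u}=0$, and $M$ stopped at $\eta_u$ is a martingale.
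\end{itemize}
Fix $s<T$ and $u\in\mathcal S$. On $\{u>K_s\}$ we have $u>u_0$ and $\eta_u>s$. By (b) and Lemma~\ref{lem:Snell},
\begin{align*}
X_s=\EQ\left[\int_s^{\eta_u}f(r,Z_r)dr-(C_{\eta_u}-C_s)\,\Big|\,\F_s\right]\le G^u_s\qquad\text{on }\{u>K_s\}.
\end{align*}

We next show that $X_s\ge G^u_s$ on $\{u<K_s,\ u\ne-\underline B_s\}$. This is clear if $u+B_s\le0$. On the remaining part $\Gamma\in\F_s$ of this event, let $\eta$ be the first zero of $G^u$ in $[s,T]$. We check that $C_\eta=C_s$ on $\Gamma$.
\begin{itemize}
\item If $u<-\underline B_s$, then $B\ge-u>\underline B$ on $[s,\eta]$, so $dC$ does not charge this interval.
\item If $u>-\underline B_s$, then $u>0$ and $s\le\eta\le\tau_u$. Since $u<K_s$, either $u\le u_0$, or $u>u_0$ and $\eta_u\le s$. Then (a) or (b) gives $C_{\tau_u}=C_s$.
\end{itemize}
The supermartingale argument of Step 1, applied on $[s,\eta]$ on the events $\Gamma\cap\{X_s\le j\}$, now gives $X_s\ge\EQ[\int_s^\eta f\,dr\,|\,\F_s]=G^u_s$ on $\Gamma$.

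Let $u\to K_s$ through $\mathcal S$. We obtain $X_s=G(s,Z_s,K_s+B_s)$ on $\{K_s<\infty\}$, and $X_s\ge\xi(s,Z_s)$ on $\{K_s=\infty\}$. This proves \eqref{eq:explicit}, which is trivial at $s=T$.

\medskip\noindent\emph{Step 6: conclusion.}
The function $\pi^*$ depends on $x$ only through $x\wedge\xi$. By Steps 4 and 5, every weak solution of \eqref{eq:closed} therefore has $\pi_s=\Theta(s,Z_s,K_s+B_s)$ a.e., which is a fixed adapted functional of $W$. The pair $(X,C)$ is the Skorokhod reflection of the resulting It\^o process, so it is such a functional too. This gives pathwise uniqueness, and with Step 2 it gives strong existence. Steps 1 and 4 then prove (i) and (ii).

Let $(\pi,C)$ be optimal. By Step 5 and right-continuity, $X=X^*$ on $[t,\zeta)$. A continuous local martingale of finite variation is constant, so $\pi=\pi^*(\cdot,Z,X^*)$ a.e.\ and $C=C^*$ on $[t,\zeta)$.

If $u_0=\infty$, the optimal cost is zero and $C=C^*=0$. Otherwise, for large $u\in\mathcal S$ we have $\tau_u=T$ and $\eta_u\le\zeta$, and (b) shows that the continuous process $C^*$ is constant on $[\zeta,T]$. Hence $C-C^*$ is non-decreasing. The two costs are equal, so $C=C^*$.

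If $f(t,z)>0$ and $t<T$, stopping shortly after $t$ in \eqref{eq:G} shows that $G(t,z,u)>0$ for all $u>0$, that is, $b(t,z)=0$. So if $f>0$ and $x<\xi(t,z)$, then $K_s=u_0\vee(-\underline B_s)<\infty$ for $s<T$. This completes (iii).

Finally, \eqref{eq:value} gives $v_x(t,z,0+)=\int_0^\infty\one_{\{G(t,z,u)>0\}}e^{-u}du=e^{-b(t,z)}$. If $b(t,z)>0$, then $f(t,z)\le0$ by the previous paragraph, and $\pi^*(t,z,0)=0$ by the second inequality in \eqref{eq:modulus}. The support of $dC^*$ was identified in \eqref{eq:support} and Step 5. This proves (iv).
\end{proof}

\section{Illustrative Examples}\label{sec:exam}

The first example is a standard market to which Theorem~\ref{thm:main} applies. The second shows that the theorem could not be proved through a classical solution of the Neumann problem. The third makes the singularity at the threshold explicit.

\begin{example}[Mean-reverting risk premium]
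Let $d=n=1$ and $\rho>0$. Let $Z$ be an Ornstein-Uhlenbeck process and $\lambda(z)=z$, as in \cite{Wachter02}. Take constants $\mu_A$ and $\sigma_A\ne0$. The growth rate $f(z)=\mu_A-\sigma_Az$ changes sign. The market price of risk is unbounded and vanishes at $z=0$, and the diffusion matrix of $\mathcal L$ has rank one. The three standing assumptions hold, so there is a continuous optimal feedback with a pathwise unique optimal surplus.
\end{example}

\begin{example}[A kink, and failure of the Neumann condition]
Let $d=n=1$, $\sigma_A=0$, $\lambda=\sigma_Z=1$ and $\mu_Z=\frac12-\rho$. Starting from $(t,z)=(0,0)$, we have $B=Z$. Choose non-negative $g,f_1\in C_c^\infty(\R)$ such that $g$ is supported in $(-1,1)$ and $f_1$ is positive exactly on $(-3,-2)$. Put
\begin{align*}
\Psi(s,z):=(T-s)g(z),\qquad f:=f_1-(\partial_s+\mathcal L)\Psi,\qquad x_0:=Tg(0).
\end{align*}
All assumptions of \cite{BLY21} hold, except $f>0$. By It\^o's formula, every stopping time $\eta\le\tau_u$ satisfies
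\begin{align*}
\EQ\int_0^\eta f(s,Z_s)ds=x_0-\EQ[\Psi(\eta,Z_\eta)]+\EQ\int_0^\eta f_1(Z_s)ds.
\end{align*}
For $u\ge1$ we have $\Psi(\tau_u,Z_{\tau_u})=0$, so $\eta=\tau_u$ is optimal. Hence $G(0,0,u)=x_0$ for $u\in[1,2]$, and $G(0,0,u)>x_0$ for $u>2$.

If $g(0)>0$, then $0<x_0<\xi(0,0)$, and \eqref{eq:value} gives
\begin{align*}
v_x(0,0,x_0-)\ge e^{-1}>e^{-2}=v_x(0,0,x_0+).
\end{align*}
The value function has a kink in $\mathcal O_T$, at a point where $\pi^*$ is continuous.

If $g\equiv0$, then $f\ge0$ and the benchmark is non-decreasing. Here $v(0,0,0)<0$ and $v_x(0,0,0+)=e^{-2}$. So the Neumann condition can fail even for a non-decreasing benchmark.
\end{example}

\begin{example}[Linear and exponential growth]
Let $\lambda\ne0$ be constant. Suppose that $f$ is a positive constant, or that $f(t,z)=cz$ with $c>0$ and $Z$ a geometric Brownian motion started from $z>0$. The second case is the index tracking model in Section 6 of \cite{BLY21}. In both cases $F$ has all negative moments. For $t<T$, Theorem~\ref{thm:reg}(ii) gives
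\begin{align*}
-v\big(t,z,\xi(t,z)-\delta\big)=\delta\exp\Big(-(1+o(1))\,|\lambda|\sqrt{2(T-t)\ln(1/\delta)}\Big),\qquad\delta\downarrow0.
\end{align*}
The cost of a small funding gap $\delta$ is thus $o(\delta)$, but it eventually exceeds $\delta^{1+\gamma}$ for every $\gamma>0$.
\end{example}

\section{Proofs of Main Results}\label{sec:proofs}

Under both $\Px$ and $\Qx$, the factor solves an equation with Lipschitz coefficients. We use the standard moment and stability estimates for such equations without further comment.

\begin{proof}[Proof of Lemma~\ref{lem:Q}]
Let $\vartheta_j$ be the first time at which $|Z|\ge j$, and let $d\Qx_j:=H_{T\wedge\vartheta_j}d\Px$. Under the probability $\Qx_j$, and up to $\vartheta_j$, the factor has the Lipschitz drift $\mu_Z-\sigma_Z\lambda$. Hence $\Ex[H_T]\ge\Qx_j(\vartheta_j>T)\to1$, and Girsanov's theorem applies. The process $1/H$ is a $\Qx$-martingale, so \eqref{eq:costQ} follows by optional projection.
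\end{proof}

The reward in \eqref{eq:G} is adapted to the filtration of $\WQ$. Its Snell envelope in that filtration remains a supermartingale in any larger filtration in which $\WQ$ is a Brownian motion. So $G$ does not depend on the filtration, and we may couple different initial points through one Brownian motion.

\begin{proof}[Proof of Lemma~\ref{lem:Lip}]
Monotonicity in $u$ and the bound $0\le G\le c(1+|z|)$ are immediate. Put $g(z):=(1+|z|^2)^{1/2}$, $\psi(u):=1-e^{-a_1u}$ and $\Phi:=e^{a_2(T-s)}g(z)\psi(u)$. There is $c_0>0$, independent of $a_1,a_2>0$, such that for $u\ge0$,
\begin{align*}
e^{-a_2(T-s)}(\partial_s+\mathcal L)\Phi\le g\Big[(c_0-a_2)\psi+\big(c_0|\lambda|-\tfrac{a_1}2|\lambda|^2-\kappa\big)\psi'\Big].
\end{align*}
Take $a_1=c_0^2/\kappa$ and $a_2=c_0+1$. The bracket is then at most $-\psi-\kappa\psi'/2\le-\min\{1,\kappa a_1/2\}$. It\^o's formula gives
\begin{align}\label{eq:barrier}
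\EQ\int_t^{\tau_u}|f(s,Z_s)|ds\le c\,\Phi(t,z,u)\le c(1+|z|)u,\qquad u\ge0.
\end{align}
This proves \eqref{eq:Gbound}.

For \eqref{eq:GLip}, we may assume $u,u'\ge0$ and $t\le t'$. Let $(Z,U)$ and $(Z',U')$ be the $\mathcal L$-diffusions started from $(t,z,u)$ and $(t',z',u')$, with knock-out times $\tau$ and $\tau'$. Extend $(Z',U')$ as a constant to $[t,t']$. The variable $\Delta:=\sup_{[t,T]}(|Z-Z'|+|U-U'|)$ has $L^2$ norm bounded by the right-hand side of \eqref{eq:GLip}.

For any stopping time $\eta$, the reward of $\eta$ in the first problem and that of $\eta\vee t'$ in the second differ by at most
\begin{align*}
\int_t^{t'}|f(s,Z_s)|ds+c\Delta+\one_{\{\tau'<\tau\}}\int_{\tau'}^\tau|f(s,Z_s)|ds+\one_{\{\tau<\tau'\}}\int_{\tau\vee t'}^{\tau'}|f(s,Z'_s)|ds.
\end{align*}
On $\{\tau'<\tau\}$ we have $U_{\tau'}\le\Delta$, and on $\{\tau<\tau'\}$ we have $U'_{\tau\vee t'}=U'_\tau\le\Delta$. By the strong Markov property and \eqref{eq:barrier}, the last two terms have mean at most $c\,\EQ[(1+\sup|Z|+\sup|Z'|)\Delta]$. This proves \eqref{eq:GLip}.

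Finally,
\begin{align}\label{eq:tail}
0\le\xi(t,z)-G(t,z,u)\le\EQ\left[\one_{\{\tau_u<T\}}\int_t^T|f(s,Z_s)|ds\right].
\end{align}
Since $\one_{\{\tau_u<T\}}\le\sup|B|/u$, the right-hand side is at most $N(z)/u$. This gives continuity at $u=\infty$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:Snell}]
By the Markov property and the continuity of $G$, the Snell envelope of the continuous reward $\int_t^{s\wedge\tau_u}f\,dr$ is $G^u_{s\wedge\tau_u}+\int_t^{s\wedge\tau_u}f\,dr$. It is the difference of a martingale and a continuous non-decreasing process $A^u$ that grows only where the envelope equals the reward \citep[Appendix D]{KS98}. Martingale representation in the filtration of $\WQ$ gives, on $[t,\tau_u]$,
\begin{align*}
dG^u=(p^u)^\top d\WQ-f\,ds-dA^u,
\end{align*}
with $dA^u$ carried by $\{G^u=0\}$. As $G^u\ge0$, Tanaka's formula shows that
\begin{align*}
0\le\tfrac12dL^0(G^u)=\one_{\{G^u=0\}}dG^u=-\one_{\{G^u=0\}}f\,ds-dA^u.
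\end{align*}
So $dA^u=k^uds$, with $k^u$ as stated. The martingale part is square integrable by \eqref{eq:Gbound}. Taking expectations at $\eta_u$ gives the last assertion.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:hedge}]
We freeze the coefficients and compare successive dyadic scales, as in Campanato's method. The comparison is made only along the directions of the noise, and the barrier is handled by odd reflection. We repeatedly use the fact that the drift in \eqref{eq:Snell} is bounded by $|f|$. Processes are continued beyond $T$, where $G=0$.

\medskip\noindent\emph{Step 1: the frozen problem.}
Fix $(t,z)$ and $u\in[0,\infty]$. Put $\Sigma:=\sigma_Z(z)$, $l:=\lambda(z)$, and
\begin{align*}
\mathcal H:=\{q\in\R^d:u+l^\top q>0\},\qquad\varphi_h(q):=G(t+h,z+\Sigma q,u+l^\top q).
\end{align*}
The function $\varphi_h$ vanishes outside $\mathcal H$. If $l\ne0$ and $u<\infty$, let $R$ be the orthogonal reflection across $\partial\mathcal H$, and set $\tilde\varphi_h:=\varphi_h-\varphi_h\circ R$. Since $0\in\overline{\mathcal H}$, we have $|Rq|\le|q|$ for $q\notin\mathcal H$. In all other cases, set $\tilde\varphi_h:=\varphi_h$.

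Let $(P_r)$ be the semigroup of $w$. We claim that, for $0<r\le h\le1$ and $q\in\R^d$,
\begin{align}\label{eq:caloric}
|\tilde\varphi_h(q)-P_r\tilde\varphi_{h+r}(q)|\le\bar N\,(h+|q|\sqrt h).
\end{align}
Here $\bar N$ denotes a quantity of the form $N(z)N(q)$, which does not depend on $u$.

If $\mathcal H$ is empty, then $\tilde\varphi\equiv0$. Otherwise it suffices to treat $q\in\mathcal H$, since both terms in \eqref{eq:caloric} are odd under $R$ whenever $R$ is defined. Let $(Z_s,U_s)_{s\ge0}$ be the $\mathcal L$-diffusion driven by $w$ and started from $(z+\Sigma q,u+l^\top q)$. Its frozen version is
\begin{align*}
(\bar Z_s,\bar U_s):=\big(z+\Sigma(q+w_s),\ u+l^\top(q+w_s)\big).
\end{align*}
Let $\tau$ and $\bar\tau$ be the first zeros of $U$ and $\bar U$. Write $G_s:=G(t+h+s,Z_s,U_s)$ and $\bar G_s:=G(t+h+s,\bar Z_s,\bar U_s)$. Put $\Delta:=\sup_{s\le r}(|Z_s-\bar Z_s|+|U_s-\bar U_s|)$. If $u=\infty$, we omit the second coordinate and take $\tau=\bar\tau=\infty$.

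The drifts contribute $\bar Nh$ to the $L^4$ norm of $\Delta$, and the volatilities differ by at most $\bar N(|q|+\sqrt h)$ in $L^4$. Hence
\begin{align}\label{eq:Delta}
\|\Delta\|_{L^4}\le\bar N(h+|q|\sqrt h).
\end{align}
By Lemma~\ref{lem:Snell} and the reflection principle, respectively,
\begin{align*}
\big|\varphi_h(q)-\Ex[G_r\one_{\{\tau>r\}}]\big|\le\bar Nh,\qquad P_r\tilde\varphi_{h+r}(q)=\Ex[\bar G_r\one_{\{\bar\tau>r\}}].
\end{align*}
We compare these two expectations on three events.

On $\{\tau\wedge\bar\tau>r\}$, the contributions differ by at most $\bar N\|\Delta\|_{L^2}$, by \eqref{eq:GLip}.

On $\{\bar\tau\le r<\tau\}$, only $G_r$ contributes. We apply Lemma~\ref{lem:Snell} between $\bar\tau$ and $r\wedge\tau$, and then \eqref{eq:Gbound} with $U_{\bar\tau}\le\Delta$. This gives
\begin{align*}
\Ex[G_r\one_{\{\bar\tau\le r<\tau\}}]=\Ex[G_{r\wedge\tau}\one_{\{\bar\tau\le r,\,\bar\tau<\tau\}}]\le\Ex[G_{\bar\tau}\one_{\{\bar\tau\le r\}}]+\bar Nh\le\bar N(\|\Delta\|_{L^2}+h).
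\end{align*}

On $\{\tau\le r<\bar\tau\}$, only $\bar G_r$ contributes. Here $\bar G_r\le\bar N(\bar U_r+|w_r|^2)$, as one sees from \eqref{eq:Gbound} by separating the cases $|w_r|\le1$ and $|w_r|>1$. We have $\Ex|w_r|^2\le dh$. Since $\bar U$ is a martingale,
\begin{align*}
\Ex[\bar U_r\one_{\{\tau\le r<\bar\tau\}}]=\Ex[\bar U_{r\wedge\bar\tau}\one_{\{\tau\le r,\,\tau<\bar\tau\}}]=\Ex[\bar U_\tau\one_{\{\tau\le r,\,\tau<\bar\tau\}}]\le\Ex[\Delta].
\end{align*}
These three estimates and \eqref{eq:Delta} prove \eqref{eq:caloric}.

\medskip\noindent\emph{Step 2: proof of (i).}
Define
\begin{align*}
\Theta_h(t,z,u):=\nabla P_h\tilde\varphi_h(0)=h^{-1}\Ex[\tilde\varphi_h(w_h)w_h].
\end{align*}
For $0<r\le h\le1$, the semigroup property and \eqref{eq:caloric} give
\begin{align*}
|\Theta_{h+r}-\Theta_h|=h^{-1}\big|\Ex[(P_r\tilde\varphi_{h+r}-\tilde\varphi_h)(w_h)\,w_h]\big|\le N(z)\sqrt h.
\end{align*}
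Summing over dyadic scales shows that $\Theta_h$ has a limit as $h\downarrow0$. We call it $\Theta$; Step 3 shows that it agrees with \eqref{eq:Theta}. Uniformly in $t$ and $u\in[0,\infty]$,
\begin{align}\label{eq:Thetah}
|\Theta-\Theta_h|\le N(z)\sqrt h,\qquad0<h\le1.
\end{align}
Taking $h=1$ gives $|\Theta|\le N(z)$.

For fixed $h$ and $q$, the value $\varphi_h(q)$ is continuous in $(t,z,u)$. So is $\varphi_h(Rq)$ on the set where $\lambda(z)\ne0$ and $u<\infty$. By \eqref{eq:Gbound},
\begin{align*}
0\le\varphi_h(Rq)\le\bar N\min\{(u+\lambda(z)^\top q)^-,1\}.
\end{align*}
This tends to zero when we approach a point where $\lambda(z)=0$ or $u=\infty$. By dominated convergence, $\Theta_h$ is continuous on $[0,T]\times\R^n\times[0,\infty]$. By \eqref{eq:Thetah}, so is $\Theta$.

\medskip\noindent\emph{Step 3: proof of \eqref{eq:Theta} and (ii).}
From now on $u\ge\varepsilon$ and $|z|\le1/\varepsilon$, and constants may depend on $\varepsilon$. Start the diffusion from $(t,z,u)$, and let $w_h=\WQ_{t+h}$. The probability that $u+B$ vanishes before $t+h$ is $O(h^m)$ for every $m$, and so is the probability that $w_h\notin\mathcal H$. Together with \eqref{eq:Gbound}, \eqref{eq:GLip} and \eqref{eq:Delta} for $q=0$, this gives
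\begin{align*}
\|G^u_{(t+h)\wedge\tau_u}-\varphi_h(w_h)\|_{L^2}+\|\varphi_h(w_h)-\tilde\varphi_h(w_h)\|_{L^2}\le ch.
\end{align*}
By \eqref{eq:Thetah} and Lemma~\ref{lem:Snell}, it follows that
\begin{align}\label{eq:interior}
\Theta(t,z,u)=h^{-1}\Ex[\varphi_h(w_h)w_h]+O(\sqrt h),\qquad\Ex[\varphi_h(w_h)]=G(t,z,u)+O(h).
\end{align}
The first relation proves \eqref{eq:Theta}.

Set $p^u=0$ after $\tau_u$. The same estimates and the It\^o isometry give
\begin{align*}
\Theta(t,z,u)=h^{-1}\EQ\big[G^u_{(t+h)\wedge\tau_u}w_h\big]+O(\sqrt h)=\EQ\left[\frac1h\int_t^{t+h}p^u_rdr\right]+O(\sqrt h).
\end{align*}
By the Markov property, $\EQ[h^{-1}\int_s^{s+h}p^u_rdr\,|\,\F_s]\to\Theta(s,Z_s,u+B_s)$ on $\{s<\tau_u\}$. These conditional averages also converge to $p^u$ in $L^2(ds\otimes d\Qx)$, since translations are continuous in $L^2$. This proves (ii).

\medskip\noindent\emph{Step 4: proof of (iii).}
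Let $\varphi'_h$ be defined like $\varphi_h$, with $u'$ in place of $u$. Put $\delta:=G(t,z,u')-G(t,z,u)$ and $E_h:=\varphi'_h(w_h)-\varphi_h(w_h)$. By monotonicity, $E_h\ge0$. We also have $\|E_h\|_{L^2}\le c$, and $\Ex[E_h]\le\delta+ch$ by \eqref{eq:interior}. For $a>0$, split the expectation at $|w_h|=a\sqrt h$ and apply the Cauchy-Schwarz inequality to the tail. This gives
\begin{align*}
\Ex[E_h|w_h|]\le a\sqrt h\,(\delta+ch)+c\sqrt h\,e^{-a^2/8}.
\end{align*}
Choose $a^2=8\ln(e+1/h)$, so that $e^{-a^2/8}\le h$. By \eqref{eq:interior},
\begin{align*}
|\Theta(t,z,u')-\Theta(t,z,u)|\le c\sqrt{\ln(e+1/h)}\;\frac{\delta+h}{\sqrt h},\qquad0<h\le1.
\end{align*}
Take $h=\delta$ if $0<\delta\le1$, and let $h\downarrow0$ if $\delta=0$. For $\delta>1$, use the bound in (i). This proves the first inequality in \eqref{eq:modulus}. The second follows in the same way, with $E_h:=\varphi_h(w_h)$ and $\delta:=G(t,z,u)$.
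\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:reg}]
{\bf(i)} Let $\mathcal C:=\{(t,z,u):t<T,\ u<\infty,\ G(t,z,u)>0\}$. We first establish two facts under each set of conditions.
\begin{itemize}
\item[(P1)] $G_z$, $G_{zz}$ and $G_u$ exist and are continuous on $\mathcal C$. If $(t,z,u)\in\mathcal C$, then $G_z$ and $G_{zz}$ are bounded on the product of a neighbourhood of $(t,z)$ with $[u,\infty)$.
\item[(P2)] $G_u>0$ and $\Theta=\sigma_Z^\top G_z+\lambda G_u$ on $\mathcal C$.
\end{itemize}
Under {\bf(M)}, we show that they also hold up to $u=0$.

\medskip\noindent\emph{Case {\bf(M)}.}
Here $G(t,z,u)=\EQ\int_t^{\tau_u}f(s,Z_s)ds$. The process $B$ is a non-degenerate Brownian motion with drift. So $\tau_u$ does not depend on $z$, and it is a.s.\ continuous at each fixed $(t,u)$. The flow $z\mapsto Z$ is twice continuously differentiable in every $L^m$, and its derivatives have bounded moments \citep[Section 2.8]{Krylov80}. Differentiating under the expectation shows that $G_z$ and $G_{zz}$ are bounded and continuous for $u\ge0$.

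Let $0<u_1<u_2<\infty$. The function $\int_{u_1}^{u_2}G(t,z,u+r)du$ has derivatives in $(z,r)$ that are jointly continuous and of polynomial growth. Integrate \eqref{eq:Theta} over $[u_1,u_2]$ and use Gaussian integration by parts. This gives
\begin{align*}
\lambda\big(G(t,z,u_2)-G(t,z,u_1)\big)=\int_{u_1}^{u_2}(\Theta-\sigma_Z^\top G_z)(t,z,u)\,du.
\end{align*}
As $\lambda\ne0$, Proposition~\ref{prop:hedge}(i) shows that $G_u$ exists and is continuous up to $u=0$. The identity in (P2) also follows.

To prove positivity, fix $(t,z)$ with $t<T$, and take $\beta\in C_c^\infty((-\infty,T)\times\R^n)$ with $\beta(t,z)=1$. The function $\Phi:=\beta\cdot(1-e^{-u})$ vanishes at $u=0$ and at time $T$. Since $f>0$, there is $c$, depending on $\beta$, such that $|(\partial_s+\mathcal L)\Phi|\le cf$ for $u\geq0$. It\^o's formula gives $1-e^{-u}\le c\,G(t,z,u)$, and so $G_u(t,z,0)>0$.

For $u>0$, the strong Markov property gives $G(t,z,u+\varepsilon)-G(t,z,u)=\EQ[G(\tau_u,Z_{\tau_u},\varepsilon)]$. By Fatou's lemma,
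\begin{align*}
G_u(t,z,u)\ge\EQ\big[\one_{\{\tau_u<T\}}G_u(\tau_u,Z_{\tau_u},0)\big]>0.
\end{align*}

\noindent\emph{Case {\bf(E)}.}
The operator $\mathcal L$ is locally uniformly elliptic, and its coefficients are locally Lipschitz and do not depend on $u$. Extend $f$ by $f(0,\cdot)$ to negative times, so that $t=0$ is an interior time. On a small cylinder with closure in $\mathcal C$, the equation $(\partial_t+\mathcal L)g=-f$ with continuous boundary data $G$ has a classical solution \citep[Chapter 3]{Friedman64}. It equals $G$, by It\^o's formula and Lemma~\ref{lem:Snell}. The set $\mathcal C$ is stable under increasing $u$, and $G\le c(1+|z|)$. The interior Schauder estimates therefore give (P1). The identity in (P2) then follows from \eqref{eq:Theta}.

The difference quotients of $G$ in $u$ solve the homogeneous equation on $\mathcal C$. So does their locally uniform limit $G_u\ge0$. Suppose that $G_u$ vanishes at some $(t,z,u)\in\mathcal C$. By the strong maximum principle \citep[Chapter 2]{Friedman64}, it vanishes on the component of the time-$t$ section of $\mathcal C$ that contains this point. That component contains $\{z\}\times(b(t,z),\infty)$. Hence $G(t,z,u)=G(t,z,b(t,z))=0$, a contradiction. This proves (P2).

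\medskip\noindent\emph{From $G$ to $v$.}
On $\mathcal O_T$, the equation $G(t,z,u^*)=x$ has a unique root $u^*$. By the implicit function theorem, $u^*$ is continuous, with continuous derivatives $u^*_x=1/G_u$ and $u^*_z=-G_z/G_u$. Differentiating $v=-\int_{u^*}^\infty(G-x)e^{-u}du$, we obtain
\begin{gather*}
v_x=e^{-u^*},\qquad v_{xx}=-\frac{e^{-u^*}}{G_u},\qquad v_{xz}=\frac{e^{-u^*}G_z}{G_u},\\
v_z=-\int_{u^*}^\infty G_ze^{-u}du,\qquad v_{zz}=-\int_{u^*}^\infty G_{zz}e^{-u}du-\frac{e^{-u^*}G_zG_z^\top}{G_u},
\end{gather*}
where terms outside the integrals are evaluated at $u^*$. These derivatives are continuous, and $v_{xx}<0$. The maximizer in \eqref{eq:HJB} is
\begin{align*}
-(\lambda v_x+\sigma_Z^\top v_{xz})/v_{xx}=\lambda G_u+\sigma_Z^\top G_z=\pi^*.
\end{align*}

It remains to differentiate in time. Let $(t,z,x)\in\mathcal O_T$ with $t>0$, and start \eqref{eq:closed} from $(t-h,z,x)$. This equation is well posed, hence Markov, and its solution is optimal from every initial point. Therefore
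\begin{align*}
v(t-h,z,x)=\Ex\left[e^{-\rho h}v(t,Z_t,X^*_t)-\int_{t-h}^te^{-\rho(s-t+h)}dC^*_s\right].
\end{align*}
The pair $(Z,X^*)$ leaves a fixed small neighbourhood of $(z,x)$ during $[t-h,t]$ with probability $O(h^m)$ for every $m$. The variables $C^*_t$ and $v(t,Z_t,X^*_t)$ are bounded in $L^2$. Up to an error $o(h)$, we may therefore drop the integral and replace $v(t,\cdot,\cdot)$ by a $C^2_c$ function that agrees with it on that neighbourhood. It\^o's formula then shows that $v$ has a left derivative in $t$, given by \eqref{eq:HJB}. This derivative is continuous, so $v\in C^{1,2,2}(\mathcal O_T)$.

Under {\bf(M)}, the formulas above extend continuously to $x=0$, where $u^*=0$. So does $v_t$, by \eqref{eq:HJB}. This completes (i).

\medskip\noindent{\bf(ii)} Put $\mathcal R(u):=\xi-G(t,z,u)$ and $u_\delta:=\inf\{u\ge0:\mathcal R(u)\le\delta\}$. For $0<\delta<\xi$, formula \eqref{eq:value} gives $|v(t,z,\xi-\delta)|=\int_0^\infty(\delta-\mathcal R(u))^+e^{-u}du$. As $\mathcal R$ is non-negative and non-increasing,
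\begin{align}\label{eq:sandwich}
\tfrac12\delta\,e^{-u_{\delta/2}}\le|v(t,z,\xi-\delta)|\le\delta\,e^{-u_\delta}.
\end{align}
The drift of $B$ is bounded, and $\langle B\rangle_T\le\Lambda^2(T-t)$. For large $u$, the exponential martingale inequality gives
\begin{align*}
\Qx(\tau_u<T)\le\exp\left(-\frac{(u-c)^2}{2\Lambda^2(T-t)}\right).
\end{align*}
By \eqref{eq:tail} and H\"older's inequality, $\mathcal R(u)\le c_m\Qx(\tau_u<T)^{1-1/m}$ for every $m>1$, where $c_m$ may depend on $(t,z)$. Hence
\begin{align}\label{eq:gauss}
\limsup_{u\to\infty}u^{-2}\ln\mathcal R(u)\le-\frac1{2\Lambda^2(T-t)}.
\end{align}
It follows that $u_{\delta/2}\le(1+o(1))\Lambda\sqrt{2(T-t)\ln(1/\delta)}$, and \eqref{eq:sandwich} gives \eqref{eq:rate}. Since $v$ vanishes for $x\ge\xi$, regularity of class $C^{1,\gamma}$ would force $|v(t,z,\xi-\delta)|=O(\delta^{1+\gamma})$. This contradicts \eqref{eq:rate}.

Under the additional assumptions, $\mathcal R(u)=\EQ\int_{\tau_u}^Tf(s,Z_s)ds$. For $0<\varepsilon<T-t$, put $\Gamma_u:=\{B_{T-\varepsilon}\le-u\}$. H\"older's inequality gives, for every $m\geq1$,
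\begin{align*}
\mathcal R(u)\ge\varepsilon\,\EQ[F\one_{\Gamma_u}]\ge\varepsilon\,\EQ[F^{-m}]^{-1/m}\,\Qx(\Gamma_u)^{1+1/m}.
\end{align*}
The variable $B_{T-\varepsilon}$ is Gaussian with variance $\Lambda^2(T-t-\varepsilon)$. Let $u\to\infty$, then $m\to\infty$ and $\varepsilon\downarrow0$. We find that $u^{-2}\ln\mathcal R(u)$ converges to the right-hand side of \eqref{eq:gauss}. Thus $u_\delta\sim\Lambda\sqrt{2(T-t)\ln(1/\delta)}$, and \eqref{eq:sandwich} completes the proof.
\end{proof}

\section{Conclusions}\label{sec:conc}

In a complete factor market satisfying {\AZ}, {\Af} and {\Ar}, the finite horizon tracking problem has a continuous optimal feedback, a pathwise unique optimal state equation and a unique optimal injection. Neither monotonicity of the benchmark nor smoothness of the value function is needed. The value function can have interior kinks, and the Neumann condition gives way to the alternative \eqref{eq:alternative}. Even in the original ratcheting model, the value function is not $C^2$ at the superhedging threshold.

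The argument uses completeness to hedge each annuity exactly, and it uses the bound on the drift in \eqref{eq:Snell}. It does not cover unhedgeable factors or benchmarks with a singular part, such as a running maximum. It would be interesting to know whether a continuous optimal feedback exists in those settings under Lipschitz assumptions alone.

\begin{thebibliography}{99}\small

\bibitem[Bank and El Karoui(2004)]{BE04} Bank, P. and El Karoui, N. (2004): A stochastic representation theorem with applications to optimization and obstacle problems. \emph{Ann. Probab.} 32, 1030--1067.

\bibitem[Bo et al.(2023a)]{BHY23a} Bo, L., Huang, Y. and Yu, X. (2023a): Stochastic control problems with state-reflections arising from relaxed benchmark tracking. arXiv:2302.08302.

\bibitem[Bo et al.(2023b)]{BHY23b} Bo, L., Huang, Y. and Yu, X. (2023b): An extended Merton problem with relaxed benchmark tracking. arXiv:2304.10802.

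\bibitem[Bo et al.(2023c)]{BHY23c} Bo, L., Huang, Y. and Yu, X. (2023c): On optimal tracking portfolio in incomplete markets: The reinforcement learning approach. arXiv:2311.14318.

\bibitem[Bo et al.(2025)]{BHY25} Bo, L., Huang, Y. and Yu, X. (2025): Mean field game of optimal tracking portfolio. arXiv:2505.01858.

\bibitem[Bo et al.(2021)]{BLY21} Bo, L., Liao, H. and Yu, X. (2021): Optimal tracking portfolio with a ratcheting capital benchmark. \emph{SIAM J. Control Optim.} 59, 2346--2380. arXiv:2006.13661.

\bibitem[Browne(2000)]{Browne00} Browne, S. (2000): Risk-constrained dynamic active portfolio management. \emph{Management Sci.} 46, 1188--1199.

\bibitem[El Karoui and Jeanblanc-Picqu\'e(1998)]{EJ98} El Karoui, N. and Jeanblanc-Picqu\'e, M. (1998): Optimization of consumption with labor income. \emph{Finance Stoch.} 2, 409--440.

\bibitem[Federico et al.(2025)]{FFR25} Federico, S., Ferrari, G. and Rosestolato, M. (2025): Partial regularity of semiconvex viscosity supersolutions to fully nonlinear elliptic HJB equations and applications to stochastic control. arXiv:2501.15285.

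\bibitem[Friedman(1964)]{Friedman64} Friedman, A. (1964): \emph{Partial Differential Equations of Parabolic Type}. Prentice-Hall.

\bibitem[Huang et al.(2026)]{HLXY26} Huang, Y., Liang, X., Xiong, J. and Yu, X. (2026): Optimal annuitization, consumption, and investment with costly capital injections. arXiv:2611.02558.

\bibitem[Karatzas and Shreve(1985)]{KS85} Karatzas, I. and Shreve, S. E. (1985): Connections between optimal stopping and singular stochastic control II. Reflected follower problems. \emph{SIAM J. Control Optim.} 23, 433--451.

\bibitem[Karatzas and Shreve(1998)]{KS98} Karatzas, I. and Shreve, S. E. (1998): \emph{Methods of Mathematical Finance}. Springer.

\bibitem[Krylov(1980)]{Krylov80} Krylov, N. V. (1980): \emph{Controlled Diffusion Processes}. Springer.

\bibitem[Le Gall(1983)]{LeGall83} Le Gall, J.-F. (1983): Applications du temps local aux \'equations diff\'erentielles stochastiques unidimensionnelles. \emph{S\'eminaire de Probabilit\'es XVII}, Lecture Notes in Math. 986, 15--31.

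\bibitem[Revuz and Yor(1999)]{RY99} Revuz, D. and Yor, M. (1999): \emph{Continuous Martingales and Brownian Motion}, 3rd ed. Springer.

\bibitem[Wachter(2002)]{Wachter02} Wachter, J. A. (2002): Portfolio and consumption decisions under mean-reverting returns: An exact solution for complete markets. \emph{J. Financ. Quant. Anal.} 37, 63--91.

\bibitem[Yamada and Watanabe(1971)]{YW71} Yamada, T. and Watanabe, S. (1971): On the uniqueness of solutions of stochastic differential equations. \emph{J. Math. Kyoto Univ.} 11, 155--167.

\bibitem[Yao et al.(2006)]{YZZ06} Yao, D. D., Zhang, S. and Zhou, X. Y. (2006): Tracking a financial benchmark using a few assets. \emph{Oper. Res.} 54, 232--246.

\bibitem[Zhang(2005)]{Zhang05} Zhang, J. (2005): Representation of solutions to BSDEs associated with a degenerate FSDE. \emph{Ann. Appl. Probab.} 15, 1798--1831.

\end{thebibliography}
\end{document}
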